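# Budgeted Scheduling with Time Lags: Approximation Schemes Whose Exponent Does Not Depend on the Treewidth

Claude

*Autonomous unpublished manuscript*

***Abstract*— Tasks with time-dependent costs, time lags and a common resource budget can be scheduled by nonserial dynamic programming (DP). With $N$ time slots the effort grows like $N^{v+2}$ or $N^{w+1}$, where $v$ is the feedback vertex number and $w$ is the treewidth of the interaction graph. This paper shows that the growing exponent disappears once a small error is allowed. For nonnegative costs and integer resource usage, an algorithm is given that meets all lags and the budget exactly and exceeds the optimal cost by at most $\varepsilon$ times the total cost range. Its effort is a function of $w$ and $\varepsilon$, times a fixed polynomial in the input length and the numerical size of the resource data. It is an efficient $(1+\varepsilon)$-approximation scheme when each task's cost varies by a bounded ratio. A second scheme needs no such bound and handles several budgets, but may exceed them by a factor $1+\varepsilon$, and its exponent depends on $\varepsilon$ and the number of budgets. Both schemes rest on a theorem that covers a level set of a submodular function by a number of sublattices independent of $N$. Under standard complexity hypotheses, exact solution needs exponent $(1-o(1))v$, and the ratio bound in the first scheme cannot be dropped.**

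## I. Introduction

### A. Problem Statement

The problem considered is

$$\begin{aligned}\underset{x_1,\dots,x_n}{\text{minimize}}\quad & f(x)\\ \text{subject to}\quad & l_{ij}\le x_j-x_i\le u_{ij},\quad \{i,j\}\in E(H),\\ & x_i\in C_i,\quad i=1,\dots,n,\\ & g(x)\le b.\end{aligned}\tag{1}$$

Each $C_i$ is a listed set of at most $N$ integers. The *interaction graph* $H$ has one node per variable, and the lags $l_{ij},u_{ij}$ are integers or infinite.

The functions $f$ and $g$ are sums of *terms*. A term is a table of nonnegative rationals that depends on one variable, or on two variables adjacent in $H$. One-variable terms are arbitrary. A two-variable term $\psi$ must satisfy the Monge inequality

$$\psi(a,a')+\psi(c,c')\le \psi(a,c')+\psi(c,a')\qquad (a\le c,\ a'\le c').$$

The terms of $g$ and the budget $b$ are integers. The case in which all terms have one variable is called the *scheduling problem*.

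A *schedule* is a vector that satisfies the first two constraints of (1). It is *feasible* if it also satisfies $g(x)\le b$. The following notation is used throughout.

- $\mathrm{OPT}$ is the optimal value and $|I|$ is the input length.
- $w$ is the treewidth of $H$ and $v$ is the size of a minimum feedback vertex set. Always $w\le v+1$.
- $B$ is 2 plus the sum of the maxima of the terms of $g$.
- The *cost range* $R$ is the sum, over the terms of $f$, of the maximum minus the minimum.

The *cost ratio* is at most $\rho$ if the maximum of each term of $f$ is at most $\rho$ times its minimum. In that case $R\le(\rho-1)\,\mathrm{OPT}$.

### B. Motivations

Sou, Sandberg and Johansson [1] use the scheduling problem to model smart home appliances. They enumerate all values of the variables in a feedback vertex set and solve the remaining forest by DP. The effort contains the factor $N^{v+2}$, and they propose $v$ as the measure of difficulty. Variable elimination in the manner of Bertelè and Brioschi [2] gives $N^{w+1}$ instead. A day divided into minutes has $N=1440$, so either bound is prohibitive after a few overlapping cycles. This raises the question of whether the graph has to appear in the exponent of $N$ at all.

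Without the budget it does not, since the scheduling problem is then a minimum cut problem [3]. With the budget, the problem contains partially ordered knapsack, which is strongly NP-hard but admits pseudo-polynomial algorithms on trees and two-dimensional orders [4], [5]. Lagrangian relaxation applies to every graph, but it trades a factor $1+\varepsilon$ in one criterion for $1+1/\varepsilon$ in the other [6].

Faster tree DP [7] and width-based approximation schemes [8] reduce the dependence on the numbers stored in DP tables. They do not reduce the set of start times. Start times cannot simply be rounded, because a shift by one slot can break a lag or change a cost arbitrarily. Flow augmentation [9] solves cut problems with two criteria when the cut has a bounded number of arcs, whereas here every task may contribute to both criteria.

### C. Contributions of the Paper

1. A feasible schedule of cost at most $\mathrm{OPT}+\varepsilon R$ can be found, whenever a feasible schedule exists, in time $2^{((w+1)/\varepsilon)^{O(1)}}B\,|I|^{O(1)}$ (Corollary 1). The exponents are absolute constants. For bounded cost ratio, as with tariffs that vary by a bounded factor, this gives cost at most $(1+\varepsilon)\mathrm{OPT}$ with no budget violation.

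2. With any cost ratio, $d$ jointly attainable bounds on cost and resources can all be met within a factor $1+\varepsilon$ in time $\Phi(w,d,\varepsilon)\,n^{O(d^2/\varepsilon)}|I|^{O(1)}$, for a computable function $\Phi$ (Theorem 3).

3. Under the Strong Exponential Time Hypothesis (SETH), the exponent $v+2$ of [1] is optimal for exact solution up to a factor $1-o(1)$, even for cost ratio 2 (Theorem 4). Unless $\mathrm{FPT}=\mathrm{W}[1]$, the multiplicative guarantee in item 1 cannot be extended to unbounded cost ratio (Theorem 5).

No earlier approximation scheme for (1) appears to have an exponent independent of the graph. The new tools are the covering theorem of Section II and a sweep over Lagrange multipliers in Section III, which keeps the budget exact while branching only a bounded number of times.

Three ideas are borrowed. The description of sublattices through pairs of coordinates goes back to Topkis [10]. Adding constraints until an unknown solution becomes a minimizer is the principle of flow augmentation [9], although no result of [9] is used. The rounding steps are Shapley–Folkman arguments [11].

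## II. Covering the Level Sets of a Submodular Function

Let $\wedge$ and $\vee$ denote coordinatewise minimum and maximum. An *implication* is a constraint that forbids the event "$x_i\ge a$ and $x_j\le a'$", where $i=j$ is allowed. The vectors satisfying an implication are closed under $\wedge$ and $\vee$. Each lag is a conjunction of implications, so the schedules are closed under both operations. Any nonnegative combination $\psi$ of terms is *submodular*:

$$\psi(x\wedge y)+\psi(x\vee y)\le\psi(x)+\psi(y).$$

Fix a set $S$ of $k\ge1$ variables. A *completion* of an assignment $t$ to $S$ is a schedule that agrees with $t$. Let $T$ be the set of assignments that have a completion. The *reduction* of $\psi$ is

$$\varphi(t)=\min\{\psi(x): x\text{ is a completion of }t\},\qquad t\in T.$$

If $x$ and $x'$ complete $t$ and $t'$, then $x\wedge x'$ and $x\vee x'$ complete $t\wedge t'$ and $t\vee t'$. Hence $\varphi$ is submodular on $T$.

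A *region* is a nonempty subset of $T$ defined by implications between variables of $S$. It is closed under $\wedge$ and $\vee$, and at most $k^2N^2$ implications describe it.

A reduction can be minimized over a region in time $|I|^{O(1)}$, also under additional bounds on variables. To see this, encode a schedule $x$ by the set $\{(i,a):a\in C_i,\ a\le x_i\}$. The admissible schedules then form an explicitly described ring family, and submodular functions on ring families can be minimized in polynomial time [12]. Empty sets are detected and discarded.

For a region $L$ and $i,j\in S$, define

$$s_{ij}(a,a')=\min\{\varphi(z):z\in L,\ z_i\ge a,\ z_j\le a'\}-\min_L\varphi,$$

with value $\infty$ if no such $z$ exists. These tables take $O(k^2N^2)$ minimizations to compute.

*Lemma 1:* For every $t\in L$,

$$\max_{i,j}s_{ij}(t_i,t_j)\le\varphi(t)-\min_L\varphi\le\sum_{i,j}s_{ij}(t_i,t_j).\tag{2}$$

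Moreover, each of the conditions $s_{ij}(t_i,t_j)\le\theta$ and $s_{ij}(t_i,t_j)\ge\theta$ is a conjunction of implications.

*Proof:* The first inequality follows by taking $z=t$. For the second, let $z^{ij}$ attain $s_{ij}(t_i,t_j)$. The vector $\bigwedge_j z^{ij}$ is at most $t$, and its $i$-th coordinate equals $t_i$. Therefore

$$t=\bigvee_i\bigwedge_j z^{ij}.$$

The function $\varphi-\min_L\varphi$ is submodular and nonnegative on $L$. So its value at a meet or a join is at most the sum of its values at the operands. This proves (2).

The function $s_{ij}(a,a')$ is nondecreasing in $a$ and nonincreasing in $a'$. Thus the first condition is obtained by forbidding "$t_i\ge a$ and $t_j\le a'$" whenever $s_{ij}(a,a')>\theta$. The second is obtained by forbidding "$t_j\ge a'$ and $t_i\le a$" whenever $s_{ij}(a,a')<\theta$. ■

To *trim* $L$ at threshold $\theta\ge 0$ is to impose $s_{ij}(t_i,t_j)\le\theta$ for all $i,j$. By Lemma 1 the result is a region. It contains every $t\in L$ with $\varphi(t)\le\min_L\varphi+\theta$, and $\varphi$ varies on it by at most $k^2\theta$.

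Trimming retains only points near the minimum. The following procedure reaches higher levels. It is called *splitting* $L$ with range $\Delta$ and tolerance $\tau$, where $\Delta\ge\tau>0$.

**step 0 (initialization):** Start with the list consisting of $L$, and set $D=\Delta$.

**step 1 (raising the minimum):** While $D>\tau/k^2$, do the following. Set $\theta=D/(k^2+1)$. For each region $L'$ currently listed, compute its tables $s_{ij}$, keep $L'$, and add the regions

$$L'_{ij}=\{t\in L':s_{ij}(t_i,t_j)\ge\theta\},\qquad i,j\in S.$$

Then replace $D$ by $D-\theta$.

**step 2 (trimming):** Trim every listed region at threshold $\tau/k^2$ and return the results.

*Theorem 1:* Splitting returns at most $(2k\Delta/\tau)^{O(k^2\log 2k)}$ regions contained in $L$, in time bounded by this quantity times a polynomial in the input length. On each region, $\varphi$ varies by at most $\tau$. Every $t\in L$ with $\varphi(t)\le\min_L\varphi+\Delta$ lies in one of them.

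*Proof:* Fix such a $t$. The claim is that after each round some listed region $L'$ contains $t$ and satisfies $\varphi(t)-\min_{L'}\varphi\le D$. This holds initially. Suppose that it holds for $L'$ before a round.

If all $s_{ij}(t_i,t_j)$ are below $\theta$, then (2) gives $\varphi(t)-\min_{L'}\varphi\le k^2\theta=D-\theta$, so $L'$ still serves. Otherwise $t\in L'_{ij}$ for some $i,j$. By the first inequality in (2), the minimum on $L'_{ij}$ exceeds the minimum on $L'$ by at least $\theta$, so $L'_{ij}$ serves.

At the end $D\le\tau/k^2$, so trimming keeps $t$ and leaves variation at most $\tau$. Each round multiplies $D$ by $1-1/(k^2+1)$ and the list length by at most $k^2+1$. There are at most $\lceil(k^2+1)\ln(k^2\Delta/\tau)\rceil$ rounds. ■

Thus, if only the approximate value of $\varphi$ matters, one point from each region can replace the enumeration of up to $N^k$ assignments. The points of a region can also be searched further for a second function, because the region is again closed under $\wedge$ and $\vee$.

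## III. Scheduling within the Exact Budget

Assume that (1) is feasible and that $0<\varepsilon<1$. If $R=0$, any schedule minimizing $g$ is optimal. Otherwise, subtract from each term of $f$ its minimum and divide by $R$. In this section, therefore, $R=1$ and $0\le f\le1$.

A tree decomposition of $H$ with width $w$ and at most $n$ bags can be computed in time $2^{O(w^3)}|I|^{O(1)}$ [13]. Say that a term *belongs* to a component of $H-S$ if it involves a variable of that component. Each term belongs to at most one component. For fixed $t\in T$, the components can be completed independently.

*Lemma 2:* Give the terms nonnegative weights of total at most $W$, and let $\eta>0$. One can find at most $W/\eta$ bags whose union $S$ has the following property: the terms belonging to any one component of $H-S$ have total weight at most $\eta$.

*Proof:* Assign each term to a bag containing its variables, and process the bags from the leaves to a root. Mark a bag if its weight, together with that of the unmarked descendants joined to it through unmarked bags, exceeds $\eta$. Different marks are charged to disjoint sets of bags, so there are at most $W/\eta$ marks. Each connected set of unmarked bags has weight at most $\eta$. The bags that meet a component of $H-S$ form such a set. ■

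Apply Lemma 2 with $\eta=\varepsilon$, weighting each term of $f$ by its maximum and each term of $g$ by zero. If $S$ is empty, add any variable. Then $1\le k\le(w+1)/\varepsilon$, and changing the values in one component changes $f$ by at most $\varepsilon$.

For $\mu\ge0$, let $m(\cdot,\mu)$ be the reduction of $g+\mu f$. For fixed $t$, the function $m(t,\cdot)$ is concave and piecewise linear, with slopes in $[0,1]$.

*Lemma 3:* Given $t\in T$, one can find in polynomial time a feasible completion $x$, if there is one, with the following property. If $F'$ is any number such that $m(t,\mu)\le b+\mu F'$ for all $\mu\ge0$, then $f(x)\le F'+\varepsilon$.

*Proof:* A feasible completion exists exactly when $m(t,0)\le b$. Take a completion minimizing $f$, with ties broken by $g$. If it is feasible, return it. Letting $\mu\to\infty$ shows that its cost is at most $F'$.

Otherwise, the lower left boundary of the convex hull of the points $(f(y),g(y))$, over all completions $y$, has an edge that reaches the level $g=b$ from above. So for some $\mu>0$ there are minimizers $y,y'$ of $g+\mu f$ with $g(y)>b\ge g(y')$. As the data are rational, bisection on $\mu$ finds them in polynomial time.

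Pass from $y$ to $y'$ one component at a time. Both minimize $g+\mu f$ in each component, so every intermediate schedule is a minimizer. Let $x$ be the first feasible one and let $z$ be its predecessor. Then

$$\mu f(z)=m(t,\mu)-g(z)<\mu F',$$

and $f(x)\le f(z)+\varepsilon$. ■

It remains to find a $t$ that satisfies the hypothesis of Lemma 3 with $F'$ close to $\mathrm{OPT}$. The permitted error in $m(t,\mu)$ is proportional to $\mu$, so about $\varepsilon^{-1}\log(B/\varepsilon)$ scales of $\mu$ must be controlled. Splitting at every scale would put $k$ into the exponent of $B$. The procedure below splits at a bounded number of scales and trims at all the others.

**step 0 (initialization):** Set

$$\delta=\frac{\varepsilon}{k^2},\qquad \tau=\frac{\varepsilon\delta}{12},\qquad p=\left\lceil\log_{1+\varepsilon}\frac4\delta\right\rceil,\qquad q=2(p+1)\left\lceil\frac4\delta\right\rceil.$$

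Set $\mu_j=(B/\varepsilon)(1+\varepsilon)^{-j}$, and let $J$ be the first index with $\mu_J\le1/5$. Start a search from the state $(L,j)=(T,0)$.

**step 1 (recording a candidate):** At state $(L,j)$, record a minimizer of $m(\cdot,\mu_j)$ on $L$. If $j=J+1$, end this branch.

**step 2 (branching):** Explore all of the following moves. Each returns to **step 1** with a new region and index $j+1$.

- *Trim:* trim $L$ for $m(\cdot,\mu_j)$ at threshold $\delta\mu_j$.
- *Split:* if this branch has made fewer than $q$ splits, split $L$ for $m(\cdot,\mu_j)$ with range $3\mu_j$ and tolerance $\tau\mu_j$, and move to any one of the returned regions.

**step 3 (completion):** When the search has ended, apply Lemma 3 to every recorded candidate. Return the cheapest feasible schedule found.

*Theorem 2:* The procedure returns a feasible schedule of normalized cost at most $\mathrm{OPT}+4\varepsilon$.

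*Proof:* Let $x^\star$ be optimal, let $F=f(x^\star)\in[0,1]$, and let $t^\star$ be the restriction of $x^\star$ to $S$. Write $M(\mu)=m(t^\star,\mu)$, so that

$$M(\mu)\le g(x^\star)+\mu F\le b+\mu F.$$

By Lemma 3, it suffices to exhibit a candidate $t$ with

$$m(t,\mu)\le b+\mu(F+3\varepsilon)\tag{3}$$

for all $\mu\ge0$. The case $\mu=0$ of (3) guarantees that $t$ has a feasible completion.

Consider a branch with regions $T=L_{-1}\supseteq L_0\supseteq L_1\supseteq\cdots$, where $L_j$ is produced by the move at index $j$. As long as $t^\star\in L_j$, the variation bounds for trimming and splitting give

$$|m(t,\mu_i)-M(\mu_i)|\le\varepsilon\mu_i\qquad(t\in L_j,\ 0\le i\le j).\tag{4}$$

If move $i$ was a split, (4) holds for that $i$ with $\tau$ in place of $\varepsilon$.

*(a) Large multipliers.* Suppose that $m(t,\mu_i)\le M(\mu_i)+\varepsilon\mu_i$ for all $0\le i\le j$. Then (3) holds for all $\mu\ge\mu_j$.

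Indeed, if $\mu_{i+1}\le\mu\le\mu_i$ with $i<j$, then

$$m(t,\mu)\le m(t,\mu_i)\le b+\mu(1+\varepsilon)(F+\varepsilon)\le b+\mu(F+3\varepsilon).$$

If $\mu\ge\mu_0$, let $y$ attain $m(t,\mu_0)$. Since $g(y)\ge0$ and $g(x^\star)\le B=\varepsilon\mu_0$, it follows that $f(y)\le F+2\varepsilon$. Hence

$$m(t,\mu)\le m(t,\mu_0)+(\mu-\mu_0)f(y)\le b+\mu(F+2\varepsilon).$$

*(b) A split can always keep $t^\star$.* Suppose that $t^\star\in L_{j-1}$. By Theorem 1, it is enough to show $M(\mu_j)\le m(t,\mu_j)+3\mu_j$ for all $t\in L_{j-1}$.

For $j=0$, this follows from $m\ge0$ and $M(\mu_0)\le B+\mu_0$. For $j\ge1$, the bounds on the slopes and (4) give

$$m(t,\mu_j)\ge m(t,\mu_{j-1})-\varepsilon\mu_j\ge M(\mu_{j-1})-\varepsilon\mu_{j-1}-\varepsilon\mu_j\ge M(\mu_j)-3\mu_j.$$

*(c) Choice of the branch.* Let $u(\mu)\in[0,1]$ be the right derivative of $M$. It is nonincreasing in $\mu$.

Call index 0 an *anchor*. If $a$ is an anchor, split at indices $a$ and $a+1$, choosing regions that contain $t^\star$. Then trim at $j=a+2,a+3,\dots$ for as long as

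$$u(\delta\mu_j/4)\le u(\mu_a)+\delta/4.\tag{5}$$

The first such index at which (5) fails is the next anchor. Follow these rules through index $J$, or until a trim loses $t^\star$.

Let $a_1<a_2<\cdots$ be the anchors. Whenever $a_{r+p+1}$ exists, it is at least $a_{r+1}+p$, so $\mu_{a_{r+p+1}}\le\delta\mu_{a_{r+1}}/4$. The failure of (5) at $a_{r+1}$ then gives

$$u(\mu_{a_{r+p+1}})>u(\mu_{a_r})+\delta/4.$$

As $u$ takes values in $[0,1]$, there are at most $(p+1)\lceil4/\delta\rceil$ anchors. The branch makes at most $q$ splits, so the procedure explores it.

*(d) A trim loses $t^\star$.* Suppose this happens at index $j$, and let $t$ be the candidate recorded at state $(L_{j-1},j)$. Trimming keeps all points within $\delta\mu_j$ of the minimum, so

$$m(t,\mu_j)<M(\mu_j)-\delta\mu_j.\tag{6}$$

By (4), (6) and part (a), the candidate satisfies (3) for $\mu\ge\mu_j$.

Let $a$ be the latest anchor and put $\ell=u(\mu_a)$. Both $t$ and $t^\star$ lie in $L_{a+1}$, and moves $a$ and $a+1$ were splits. Therefore

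$$\frac{m(t,\mu_a)-m(t,\mu_{a+1})}{\mu_a-\mu_{a+1}}\ge\ell-\frac{\tau(\mu_a+\mu_{a+1})}{\mu_a-\mu_{a+1}}\ge\ell-\frac{3\tau}{\varepsilon}=\ell-\frac\delta4.$$

By concavity, every slope of $m(t,\cdot)$ on $[0,\mu_{a+1}]$ is at least $\ell-\delta/4$. So for $0\le\mu\le\mu_j$,

$$m(t,\mu)\le m(t,\mu_j)-(\mu_j-\mu)(\ell-\delta/4).\tag{7}$$

By (5), the slope of $M$ is at most $\ell+\delta/4$ on $[\delta\mu_j/4,\mu_j]$. It is at most 1 everywhere, so

$$M(\mu)\ge M(\mu_j)-(\mu_j-\mu)(\ell+\delta/4)-\delta\mu_j/4.\tag{8}$$

Subtracting (8) from (7) and using (6) yields

$$m(t,\mu)-M(\mu)<-\delta\mu_j+\delta\mu_j/2+\delta\mu_j/4<0.$$

Thus (3) also holds for $\mu\le\mu_j$.

*(e) No trim loses $t^\star$.* Let $t$ be the candidate recorded at state $(L_J,J+1)$. By (4) and part (a), it satisfies (3) for $\mu\ge\mu_J$. Let $y$ attain $m(t,\mu_J)$. Then

$$g(y)\le b+\mu_J(F+3\varepsilon)\le b+4/5,$$

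so $g(y)\le b$ by integrality. The affine function $g(y)+\mu f(y)$ is therefore at most $b+\mu(F+3\varepsilon)$ at both $\mu=0$ and $\mu=\mu_J$. This proves (3) on $[0,\mu_J]$. ■

To count the effort, note that each split returns at most $Q=(2k/\varepsilon)^{O(k^2\log2k)}$ regions. A branch is determined by the positions and outcomes of at most $q$ splits, so there are at most $((J+2)Q)^q$ branches. Here

$$q=O\!\left(k^2\varepsilon^{-2}\log(2k/\varepsilon)\right),\qquad J=O\!\left(\varepsilon^{-1}\log(B/\varepsilon)\right).$$

*Corollary 1:* For a feasible instance of (1), a feasible schedule of cost at most $\mathrm{OPT}+\varepsilon R$ can be found deterministically in time

$$(2\log_2 B)^{((w+1)/\varepsilon)^{O(1)}}|I|^{O(1)}\ \le\ 2^{((w+1)/\varepsilon)^{O(1)}}B\,|I|^{O(1)}.$$

If the cost ratio is at most $\rho$, cost at most $(1+\varepsilon)\mathrm{OPT}$ is obtained within the same bounds with $\varepsilon/\rho$ in place of $\varepsilon$.

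*Proof:* Apply Theorem 2 with $\varepsilon/4$ and undo the normalization. The first time bound follows from the count above. The second follows from $(\log_2B)^P\le(2P)^PB$ for $P\ge1$. The last statement follows from $R\le(\rho-1)\mathrm{OPT}$. ■

*Remark 1:* Time slots need not be listed individually when the terms are one-variable step functions on integer intervals. Fix a step for each variable, with left endpoint $\alpha_j$ for variable $j$. If some schedule uses these steps, the earliest one is $x_i=\max_j(\alpha_j+d_{ji})$, where $d_{ji}$ is the strongest lower bound on $x_i-x_j$ implied by the lags. It has the same cost and resource usage. So each $C_i$ can be reduced to at most as many points as there are steps in the input, and the effort is polynomial in the logarithm of the horizon.

## IV. Arbitrary Cost Ratios and Several Budgets

When $R$ is much larger than $\mathrm{OPT}$, the set $S$ should divide the cost of the unknown solution rather than the cost range. This can be arranged by trying all choices of a bounded number of bags.

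Let $c_1,\dots,c_d$ be sums of terms, each with a positive upper bound. Scale the bounds to 1 and write $c=(c_1,\dots,c_d)$. For $0<\varepsilon<1$, set $\eta=\varepsilon/d$. Let $\Lambda$ be the set of vectors $\lambda\ge0$ whose coordinates are multiples of $\eta$ and sum to at most $1+\varepsilon$.

**step 0 (choice of separators):** Try every union $S$ of at most $d/\eta$ bags, adding one variable if $S$ is empty. Order the components of $H-S$. Try every division of this order into at most $d/\eta+1$ consecutive groups.

**step 1 (splitting):** For each group $P$, let $\varphi_P$ be the reduction of the sum of all terms of $c_1,\dots,c_d$ that belong to its components. For $\lambda\in\Lambda$, let $\varphi_\lambda$ be the reduction of $\lambda\cdot c$. Starting from $T$, take these functions in turn and split every current region with range 2 and tolerance $\eta$. Choose one point $t$ in each final region.

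**step 2 (rounding):** For each such $t$, compute completions $y^\lambda$ attaining $\varphi_\lambda(t)$. Form the linear program that chooses, separately for each group, a probability distribution on the restrictions of the $y^\lambda$ to that group. Its $d$ further constraints require the expectation of each $c_i$ to be at most $1+2\varepsilon$. If the program is feasible, take a vertex. In each group whose distribution is concentrated on one $\lambda$, use $y^\lambda$. In every other group $P$, use a completion attaining $\varphi_P(t)$.

**step 3 (selection):** Return the resulting schedule with the smallest value of $\max_i c_i$.

*Theorem 3:* Suppose that some schedule $x^\star$ satisfies $c_i(x^\star)\le1$ for all $i$. Then the procedure returns a schedule with $c_i\le1+5\varepsilon$ for all $i$. Its running time is $\Phi(w,d,\varepsilon)\,n^{O(d^2/\varepsilon)}|I|^{O(1)}$ for a computable function $\Phi$.

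*Proof:* Weight each term by its value at $x^\star$. The total weight is at most $d$. By Lemma 2, one choice of $S$ gives every component weight at most $\eta$. Closing a group as soon as its weight exceeds $\eta$ gives at most $d/\eta+1$ groups, each of weight at most $2\eta$.

For this choice, the restriction $t^\star$ of $x^\star$ satisfies $\varphi_P(t^\star)\le2\eta$ and $\varphi_\lambda(t^\star)\le1+\varepsilon$. All these functions are nonnegative, so by Theorem 1 some final region contains $t^\star$. The point $t$ chosen there satisfies

$$\varphi_P(t)\le3\eta,\qquad\varphi_\lambda(t)\le1+2\varepsilon$$

for all $P$ and $\lambda$.

Let $\pi$ be any probability vector in $\mathbb R^d$. Rounding its coordinates up to multiples of $\eta$ gives some $\lambda\in\Lambda$, and

$$\pi\cdot c(y^\lambda)\le\lambda\cdot c(y^\lambda)\le1+2\varepsilon.$$

By the minimax theorem, a convex combination of the vectors $c(y^\lambda)$ is at most $1+2\varepsilon$ in every coordinate. Using its coefficients in every group shows that the linear program is feasible.

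Apart from nonnegativity, the program has one equation per group and $d$ inequalities. At a vertex, therefore, at most $d$ groups have more than one positive coefficient. Replacing such a group removes a nonnegative contribution and adds at most $3\eta$ to each $c_i$. Hence $c_i\le1+2\varepsilon+3d\eta=1+5\varepsilon$.

There are $n^{O(d^2/\varepsilon)}$ choices in **step 0**. The size of $S$ and the number of functions in **step 1** are bounded in terms of $w$, $d$ and $\varepsilon$. By Theorem 1, so is the number of final regions. ■

## V. Limits of the Approach

Both lower bounds hold for the scheduling problem, with one-variable terms only. SETH [14] states that for every $\gamma>0$ there is an $r$ such that $r$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\gamma)\nu})$.

*Theorem 4:* Assume SETH. For every $0<\gamma<1$ and $\kappa\ge1$ there is a $v$ such that the scheduling problem, with a feedback vertex set of size $v$ and cost ratio at most 2, cannot be solved exactly in time $O(N^{(1-\gamma)v}(B|I|)^\kappa)$.

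*Theorem 5:* Unless $\mathrm{FPT}=\mathrm{W}[1]$, no algorithm with running time $\Phi(v,\varepsilon)(B|I|)^{O(1)}$, for computable $\Phi$, returns a feasible schedule of cost at most $(1+\varepsilon)\mathrm{OPT}$ on every feasible instance of the scheduling problem.

The proofs are in Appendices A and B. Theorem 4 shows that the error in Corollary 1 cannot be removed. Theorem 5 shows that its dependence on the cost ratio cannot be removed.

## VI. Conclusions

Under SETH, the feedback vertex number determines the worst-case exponent of exact budgeted scheduling, as proposed in [1]. At a fixed accuracy the situation is different. For nonnegative costs with Monge interactions, the treewidth affects only a multiplicative factor, and the number of time slots enters through a fixed polynomial.

The multiplicative factors obtained here are large, and no practical speedup is claimed. One case also remains open: whether an exact budget and an unbounded cost ratio together admit a $(1+\varepsilon)$-approximation whose exponent depends on $\varepsilon$ but not on $w$.

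## Appendix A

*Proof of Theorem 4:* Suppose that for some $\gamma$ and $\kappa$ such an algorithm exists for every $v$. Take an $r$-CNF formula on $\nu$ variables and a constant $v\ge r$. After adding fewer than $v$ unused variables, divide the variables into $v$ equal blocks. Identify the assignments to block $i$ with the values $t_i\in\{1,\dots,N\}$, where $N=2^{\lceil\nu/v\rceil}$.

Let $V(t)$ count the sets of $r$ blocks that contain all variables of some violated clause. Then $V\ge0$, with equality exactly at satisfying assignments.

For a sequence $\sigma=((i_1,a_1),\dots,(i_r,a_r))$ of blocks and values, let $\chi_\sigma(t)$ be 1 if $t_{i_h}\ge a_h$ for all $h$, and 0 otherwise. Then

$$\sum_\sigma\chi_\sigma(t)=\Big(\sum_i t_i\Big)^r,\qquad V(t)=\sum_\sigma\beta_\sigma\chi_\sigma(t)$$

for integers $\beta_\sigma$ with $|\beta_\sigma|\le2^r$. For the second identity, take the indicator counted by $V$ for each set $i_1<\dots<i_r$. Extend it by zero when an argument is 0, and write it as the sum of its mixed backward differences.

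Create a task $y_\sigma\in\{0,N\}$ for each $\sigma$, with lags $t_{i_h}-y_\sigma\ge a_h-N$. The value 0 is always allowed, and the value $N$ is allowed exactly when $\chi_\sigma(t)=1$. Give the task cost $2^{r+1}$ at $N$ and cost $2^{r+1}+2^r-\beta_\sigma$ at 0. The cost ratio is at most 2.

Give the $t_i$ no cost, and impose the budget $\sum_i t_i\le b$. Deleting the $t_i$ leaves no edges, so they form a feedback vertex set.

Let $K$ be the total cost when all $y_\sigma$ are 0. The least cost of a completion of $t$ is

$$K-2^r\Big(\sum_i t_i\Big)^r+V(t).$$

So the optimum equals $K-2^rb^r$ exactly when some satisfying assignment has $\sum_i t_i=b$. Trying $b=v,\dots,vN$ decides satisfiability.

For fixed $r$ and $v$, these instances have $B=O(N)$ and $|I|=O(N^{r+2})$. The total time is $O(N^{1+(1-\gamma)v+\kappa(r+3)})$. For large enough $v$ this is $O(2^{(1-\gamma/2)\nu})$. Since $r$ was arbitrary, SETH fails. ■

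## Appendix B

*Proof of Theorem 5:* The reduction is from Multicolored Clique, which is $\mathrm W[1]$-hard [15]. The input graph has $k\ge2$ vertex classes, each identified with $\{1,\dots,N\}$. The question is whether some clique has a vertex in every class.

For each class $i$, create variables $t_i,t_i'\in\{1,\dots,N\}$ with no cost and no resource usage. Add the following tasks, each with domain $\{0,N\}$.

- For vertex $a$ of class $i$, add a task $y$ with lags $t_i-y\ge a-N$ and $t_i'-y\ge1-a$. It is *selected* when $y=N$. Selection requires $t_i\ge a$ and $t_i'\ge N+1-a$.
- For each edge between two classes, add a task $z$. For each end of the edge, say vertex $a$ of class $i$, impose $t_i-z\le a$ and $t_i'-z\le N+1-a$. The task is *selected* when $z=0$. Selection requires $t_i\le a$ and $t_i'\le N+1-a$.

An unselected task imposes no restriction. The $2k$ variables $t_i,t_i'$ form a feedback vertex set. If a vertex task and an edge task that concern the same class are both selected, they must name the same vertex of that class.

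Number the classes and the pairs of classes by $h=0,\dots,K-1$, where $K=k+\binom k2$, and call $h$ the *type* of the corresponding tasks. A schedule that selects one task of every type exists exactly when the clique exists.

A task of type $h$ costs $2^h$ and uses no resource when selected. Otherwise it costs nothing and uses $4^h$ units. Let $b$ be the usage with nothing selected, minus $\sum_h4^h$. A clique then gives a feasible schedule of cost $2^K-1$.

Conversely, suppose that a feasible schedule of cost below $2^K$ selects $n_h$ tasks of type $h$. Then

$$\sum_h n_h2^h<2^K,\qquad\sum_h n_h4^h\ge\sum_h4^h.$$

The first inequality gives $n_{K-1}\le1$. If $n_{K-1}=0$, then

$$\sum_h n_h4^h\le2^{K-2}\sum_h n_h2^h<4^{K-1},$$

which contradicts the second. Hence $n_{K-1}=1$. Removing this task gives the same inequalities with $K-1$ in place of $K$, so by induction every $n_h$ equals 1.

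Run the supposed algorithm with $\varepsilon=2^{-K}$, stopping it at its time bound. It returns a feasible schedule of cost below $2^K$ exactly when the clique exists. Both $B$ and $|I|$ are at most a function of $k$ times a polynomial in $N$, so this would give $\mathrm{FPT}=\mathrm W[1]$. ■
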